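# Gradient-free optimization can cross a barren plateau with polynomially many shots

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a barren plateau, cost differences are exponentially small in the number $n$ of qubits. This is commonly taken to imply that gradient-free optimizers need exponentially many shots. However, an optimizer compares estimates, and the order of estimates is not governed by their means. Here we show that the implication fails on the textbook barren plateau of the global cost. If this cost is estimated with standard readout error mitigation, at any small positive error rate, a rank-based evolution strategy reaches expected cost $\delta$ from every starting point with $\mathcal O(n^2\delta^{-1}\log(n/\delta))$ shots. Gradient descent with the same estimates does not move, and without the mitigation every optimizer that sees only cost estimates needs exponentially many shots. The reason, which we prove for all constant-depth circuits, is that ranking three or more mitigated estimates makes the optimizer descend the local cost. We also identify the quantity that should replace cost differences: rankings are uninformative precisely when the distribution function of the estimator concentrates. This criterion restores the exponential lower bound for comparison-based optimizers on deep circuits, for measurements with any number of outcomes.

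## 1 Introduction

Variational quantum algorithms train a circuit $V(\theta)$ by passing estimates of a cost $C(\theta)$ to a classical optimizer. A central obstacle is the barren plateau phenomenon, in which gradients vanish exponentially with the number of qubits [1–3]. Its best known causes are deep unstructured circuits [1] and global cost functions [2].

Arrasmith, Cerezo, Czarnik, Cincio and Coles [4] asked whether gradient-free optimizers escape this obstacle. They proved that a barren plateau exponentially suppresses cost differences. They inferred that, with polynomially many shots, the decisions of a gradient-free optimizer are random, and they explicitly included natural evolution strategies [5,6] in this conclusion.

Later work has reinforced this picture. Wang et al. [7] showed that a broad class of error mitigation methods cannot undo noise-induced cost concentration at polynomial expense. Aghaei Saem et al. [8] argued that concentration should be studied at the level of measurement outcomes. They proved that no post-processing helps when a measurement has polynomially many outcomes whose probabilities all concentrate. An earlier lower bound for a two-valued estimator is due to Dolzhkov et al. [9]. Remedies typically change the circuit, the initialization or the objective [2,3,10].

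There remains a gap between the theorem of Ref. [4] and its conclusion, since noisy comparisons need not reflect differences of means (see, e.g., Ref. [11]). We therefore ask: *when shot noise makes the decisions of a gradient-free optimizer, can those decisions still lead to the minimum?*

In this work we show that they can. We keep the textbook barren plateau of Ref. [2], and use a standard unbiased estimator and a standard optimizer that sees only the ranks of the estimates. We prove convergence to the global minimum with polynomially many shots. To our knowledge, this is the first proof that a generic gradient-free optimizer efficiently minimizes a cost with a barren plateau, given only unbiased estimates of that cost. We then explain the effect for all constant-depth circuits, and give a necessary and sufficient condition for rankings to be uninformative.

## 2 Theoretical Background

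We first describe the cost and its estimator, then the optimizers, and finally the barren plateau that we study.

### 2.1 Cost function

Let $V(\theta)$ be an $n$-qubit circuit of one- and two-qubit gates. Each gate is either fixed or a Pauli rotation $e^{-i\theta_jP_j/2}$ with its own parameter, and $\theta\in\mathbb R^m$. Measuring $V(\theta)|0\rangle^{\otimes n}$ in the computational basis gives a string $x$. The global and local costs of variational compiling [12] are

$$C_G(\theta)=\Pr(x\ne0),\qquad C_L(\theta)=\tfrac1n\,\mathrm E|x|,$$

where $|x|$ is the Hamming weight.

Suppose that the detector flips each bit independently with a known probability $\varepsilon\in(0,1/5]$. An evaluation uses $N$ shots, whose recorded strings have Hamming weights $w_1,\dots,w_N$. Standard readout error mitigation inverts the confusion matrix of each qubit [13]. For $C_G$ it gives

$$\widehat C(\theta)=1-\frac{a^n}{N}\sum_{k=1}^N(-t)^{w_k},\qquad a=\frac{1-\varepsilon}{1-2\varepsilon},\quad t=\frac{\varepsilon}{1-\varepsilon}.\tag{1}$$

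For a recorded bit $y_i$, the mean of $a(-t)^{y_i}$ is $1$ if $x_i=0$ and $0$ if $x_i=1$. Hence $\mathrm E\,\widehat C=C_G$ exactly. If $\varepsilon\le1/n$, the estimator is also bounded, with $|1-\widehat C|\le e^2$.

### 2.2 Gradient-Free Optimizers

We call an optimizer *comparison-based* if it chooses each displacement from its starting point using only internal randomness and the ranking of its earlier estimates. Ties are broken by independent random labels attached to the evaluations. Nelder–Mead, with an initial simplex of fixed shape, is an example.

Our main example is the *evolution strategy* with population $\lambda\ge3$, mutation size $\sigma>0$, learning rate $\eta$ and weights $u_1\ge\dots\ge u_\lambda$. In each step it draws independent standard Gaussian vectors $z_1,\dots,z_\lambda$, estimates the cost at the points $\theta+\sigma z_k$, and updates

$$\theta\leftarrow\theta+\eta\,\xi,\qquad \xi=\sum_{k=1}^\lambda u_{r_k}z_k.\tag{2}$$

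Here $r_k$ is the rank of the $k$-th estimate, and rank $1$ is the lowest.

We assume that the second differences $u_k-2u_{k+1}+u_{k+2}$ are nonnegative and not all zero. The simplest choice is $u=(1,0,0)$, which steps towards the best of three points. The standard utilities of natural evolution strategies [5], which are an affine image of $\max\{0,\ln(\lambda/2+1)-\ln k\}$, also qualify.

Throughout, $\lambda$, $u$ and $\sigma$ are fixed, and $1\le N\le n^A$ for a fixed $A$.

### 2.3 Barren Plateaus

**Definition 1.** A cost has a *barren plateau* if, for uniformly random $\theta$, all its partial derivatives have mean zero and variance $\mathcal O(b^{-n})$ for some $b>1$.

The textbook example [2] is the global cost of the *product circuit* with unknown target angles $s$:

$$V(\theta)=\bigotimes_{j=1}^n e^{-i(\theta_j-s_j)X/2},\qquad C_G(\theta)=1-\prod_{j=1}^n\cos^2\frac{\theta_j-s_j}{2}.\tag{3}$$

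Its partial derivatives have variance $\frac18(\frac38)^{n-1}$. Its cost differences are therefore exponentially suppressed [4].

## 3 Main Results

We begin with the product circuit, then treat entangling circuits, and then give the general criterion. All proofs are in the Appendix.

### 3.1 Crossing the plateau

Our main result is the following.

**Proposition 1.** *There are positive constants $c_0,C_0,n_0$, depending only on $\lambda,u,\sigma,A$, with the following property. Let $n\ge n_0$, $\varepsilon\in(0,1/5]$ and $\delta\in(0,1)$. Run the evolution strategy on the cost (3), with the estimator (1) and $\eta=c_0\delta n^{-3/2}$. Then, for every target and every starting point,*

$$\mathrm E\,C_G(\theta_T)\le\delta\qquad\text{whenever}\qquad T\ge C_0\,\frac{n^2}{\delta}\log\frac n\delta .$$

The run uses $\lambda NT$ shots, and $N=1$ is allowed. The constants do not deteriorate as $\varepsilon\to0$.

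The optimizer finds the minimum without resolving any cost difference. Indeed, for every $\theta$,

$$\mathrm E_z[1-C_G(\theta+\sigma z)]\le\Big(\frac{1+e^{-\sigma^2/2}}2\Big)^n .$$

So, with overwhelming probability, every point evaluated in a run of polynomial length has cost exponentially close to $1$.

The next result shows that both the estimator and the optimizer matter.

**Proposition 2.**

*(i) Consider the cost (3) with uniformly random $s$ and $\varepsilon\in[0,1/5]$. Suppose an optimizer is told only the unmitigated estimates, that is, the fraction of nonzero recorded strings in each evaluation. If it uses $N_{\rm total}$ shots, its output has $\mathrm E\,C_G\ge1-(N_{\rm total}+1)2^{-n}$.*

*(ii) Run parameter-shift gradient descent on (3), with the estimator (1), learning rate $\eta$ and a uniformly random start. The probability that some parameter moves by more than $1/n$ within $T$ steps is at most $e\,n^2\eta T(5/6)^n$.*

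*(iii) For every circuit and all points $\theta_A,\theta_B$, independent estimates (1) satisfy*

$$\big|\Pr(\widehat C_A<\widehat C_B)-\Pr(\widehat C_A>\widehat C_B)\big|\le(2n+1)^{2N-1}e^{-\varepsilon(1-\varepsilon)n/N}.$$

Part (i) is a variant of the bound in Ref. [9], included for contrast. Part (iii) says that, for fixed $N$ and $\varepsilon$, a comparison of two fresh estimates is exponentially close to a fair coin. Gradient descent therefore cannot be rescued by keeping only the signs of its estimates. In this regime, two-way comparisons produce a random walk, while three-way comparisons find the minimum.

### 3.2 Entangling circuits

Informally, the sum in (1) is dominated by the shot of smallest weight $M$. Its magnitude is about $t^M$, and its sign $(-1)^M$ is nearly a fair coin. Between two candidates, the one with smaller $M$ wins exactly when its sign is positive, so neither is favored. Among three, the one with smallest $M$ still wins with probability $1/2$, and the others win with probability $1/4$ each. The optimizer thus selects for low Hamming weight, which is the local cost.

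This mechanism does not need a product circuit. Let $\overline C_L(\theta)=\mathrm E_zC_L(\theta+\sigma z)$ be the local cost averaged over a mutation.

**Proposition 3.** *Fix $\varepsilon\in(0,1/5]$, $\gamma>0$ and a circuit depth. Run the evolution strategy on the global cost of any circuit of that depth, with the estimator (1). Uniformly over the points with $n\|\nabla\overline C_L(\theta)\|^2\ge\gamma$,*

$$\big\|\,\mathrm E\,\xi+\kappa(\theta)\sqrt n\,\nabla\overline C_L(\theta)\big\|\to0\qquad(n\to\infty),$$

*where $\kappa(\theta)$ lies between two positive constants. If $n$ is large and $\eta$ is a small enough constant times $n^{-1/2}$, the optimizer reaches a point with $n\|\nabla\overline C_L\|^2<\gamma$ in $\mathcal O(n)$ expected steps, from any start.*

At constant depth $n\|\nabla\overline C_L\|^2$ is always $\mathcal O(1)$, so the condition says that the gradient has its full order of magnitude. Wherever this holds, the angle between the mean step and the direction of steepest descent of $\overline C_L$ tends to zero. Yet the optimizer is never given the local cost.

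### 3.3 When rankings are uninformative

We now consider any circuit and any estimator with finitely many possible values, drawn independently at each evaluation. Let $H_\theta(y)=\Pr(\widehat C(\theta)\le y)$. For independent uniform points $\theta_A,\theta_B$, define

$$K=\mathrm E\,\sup_y|H_{\theta_A}(y)-H_{\theta_B}(y)|.$$

The *blind run* of an optimizer is the run in which all estimates are replaced by independent uniform random numbers.

**Proposition 4.**

*(i) Suppose a comparison-based optimizer starts at a uniformly random point and makes $T$ evaluations. Its trajectory is within total variation distance $4T^2K$ of its blind run, whose output is a uniformly random point.*

*(ii) Conversely, draw one estimate at $\theta_A$ and two at $\theta_B$. The first is ranked lowest with probability at least $\frac13+\frac16K^3$, compared with $\frac13$ in the blind run.*

Thus all comparison-based optimizers with polynomially many evaluations are exponentially close to blind if and only if $K$ is exponentially small. Deep circuits satisfy this condition.

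**Corollary 1.** *Suppose that $V(\theta)|0\rangle^{\otimes n}$ forms a state 2-design. Let the estimator average $N$ real-valued outcomes of a fixed single-copy measurement, with any finite number of outcomes. Then $K\le3N2^{-n/3}$.*

### 3.4 Implications for gradient-free optimizers

The bound on cost differences in Ref. [4] is correct. However, Proposition 1 shows that it does not imply an exponential shot cost, even for bounded unbiased estimators. No property of the cost function alone can settle this question, because the same landscape is easy for $\varepsilon>0$ and hard for $\varepsilon=0$.

For circuits that form 2-designs, Proposition 4 and Corollary 1 do prove the conclusion of Ref. [4], for Nelder–Mead, for evolution strategies, and for every other comparison-based method. For these optimizers they remove the restriction to polynomially many outcomes in Ref. [8], and they add a converse.

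There is no conflict with Refs. [7,8]. The mitigated cost stays concentrated, while the distribution of the Hamming weight does not. Mitigation carries this weight into the number that the optimizer receives.

## 4 Discussion

Whether a barren plateau stops a gradient-free optimizer depends on how the cost is estimated. We have shown that a routine correction for readout errors lets a rank-based optimizer cross the textbook plateau. The estimates lie exponentially close to $1$, so they must be stored with polynomially many digits, or as $\widehat C-1$ in floating point. This is arithmetic precision, and it costs no shots.

Our results give no quantum advantage. A user who inspects the measured strings could switch to the local cost by hand, and our point is that the optimizer makes this switch unaided. One consequence concerns benchmarks: successful training with a rank-based optimizer is not evidence that the cost is free of barren plateaus.

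The results are asymptotic, and we have not estimated $n_0$ or run simulations. We prove convergence to the global minimum for the product circuit only. For other constant-depth circuits we reach an approximate stationary point of the smoothed local cost. We make no claim about Nelder–Mead, Powell or COBYLA with the estimator (1). It would also be interesting to study other signed product estimators, such as classical shadows.

# Appendix

## A The mean step of the evolution strategy

We treat two cases together.

- **(P)** The product circuit, with arbitrary $\theta$, $s$ and $\varepsilon\in(0,1/5]$.
- **(S)** A circuit of fixed depth, with fixed $\varepsilon$ and with $n\|\nabla\overline C_L(\theta)\|^2\ge\gamma$.

All asymptotic statements are uniform over the data that are not fixed. The letters $c,C$ denote positive constants that may change between lines. We use two published results.

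**Fact 1** [14]. A sum of independent Bernoulli variables has a unimodal law, with a mode within distance $1$ of its mean.

**Fact 2** [15,16]. Let $X$ be a sum of $\mathcal O(n)$ uniformly bounded variables with a dependency graph of bounded degree, and let $\operatorname{Var}X\ge cn$. Then

$$\Pr\big(X\le \mathrm EX+x\sqrt{\operatorname{Var}X}\big)=(1+o(1))\Phi(x)$$

uniformly for $x\ge-n^{1/7}$, where $\Phi$ is the standard normal distribution function. (Ref. [15] bounds the $r$-th cumulant by $r!\,C^rn$, and Ref. [16] turns this into the tail estimate.)

Fix $\theta$. Let $\mu(z)$ and $v(z)$ be the mean and variance of the recorded weight $w$ at $\theta+\sigma z$. Then

$$\mu(z)=n\varepsilon+(1-2\varepsilon)\,nC_L(\theta+\sigma z).\tag{4}$$

Put $\bar\mu=\mathrm E\mu(z)$, $\tau^2=\operatorname{Var}\mu(z)$ and $\bar v=\mathrm Ev(z)$.

Given $z$, sets of output bits with disjoint backward light cones are independent. Hence the recorded bits have a dependency graph of bounded degree. Moreover, $\mu$ and $v$ are sums of $\mathcal O(n)$ bounded terms. Each term involves $\mathcal O(1)$ coordinates of $z$, and each coordinate enters $\mathcal O(1)$ terms. So $\tau^2$, $\bar v$ and $\operatorname{Var}v(z)$ are all $\mathcal O(n)$.

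We also have $\tau^2,\bar v\ge cn$. In case (S), the readout noise gives $v(z)\ge n\varepsilon(1-\varepsilon)$, and Bessel's inequality gives

$$\tau^2\ge\|\mathrm E[z\mu(z)]\|^2=\sigma^2(1-2\varepsilon)^2n^2\|\nabla\overline C_L\|^2\ge cn.$$

In case (P), put $\phi_i=\theta_i-s_i$ and $\alpha_i=\phi_i+\sigma z_i$, where $z_i$ now denotes a coordinate of $z$. The recorded bits are independent, with means

$$q_i=\tfrac12-\tfrac12(1-2\varepsilon)\cos\alpha_i.\tag{5}$$

Then $q_i(1-q_i)\ge\frac14\sin^2\alpha_i$, and both $\mathrm E\sin^2\alpha_i$ and $\operatorname{Var}\cos\alpha_i$ are bounded below.

Call $z$ *good* if $v(z)\ge\bar v/2$. By Chebyshev's inequality, this has probability $1-o(1)$.

**Lemma 1.** *Let $w_1,\dots,w_N$ be independent, each a sum of $n$ independent Bernoulli variables with total variance at least $cn$. Let $M$ and $M'$ be the smallest and second smallest values, with $M'=\infty$ if $N=1$. Then*

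$$\sum_j|\Pr(M=j)-\Pr(M=j-1)|=o(1),\qquad \Pr(M'-M<n^{1/6})=o(1).\tag{6}$$

*Proof.* Let $\pi$ be the law of $w_k$ and let $\nu=n^{-1/3}$. The law proportional to $\pi(j)e^{-\nu j}$ is again that of a Bernoulli sum. Along this tilt the variance stays above $e^{-\nu}cn$, so the mean drops by at least $cn^{2/3}/2$ for large $n$. Fact 1 then gives

$$\pi(j-1)\ge e^{-\nu}\pi(j)\qquad\text{for all } j\ge \mathrm Ew_k-cn^{2/3}/2+2.$$

Call $(w_1,\dots,w_N)$ *typical* if $w_k\ge \mathrm Ew_k-cn^{2/3}/4$ for all $k$. By Hoeffding's inequality, this fails with probability at most $Ne^{-c^2n^{1/3}/8}=o(1)$.

For $1\le r\le n^{1/3}$, let $L_r$ lower the first minimal coordinate by $r$. This map is injective, since the lowered coordinate becomes the unique minimum. It multiplies the probability of a typical vector by at least $e^{-r\nu}$.

Taking $r=1$ gives $\Pr(M=j-1)\ge e^{-\nu}\Pr(M=j,\text{ typical})$. So the positive parts of $\Pr(M=j)-\Pr(M=j-1)$ sum to $o(1)$. The negative parts have the same sum, which proves the first claim.

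For the second, let $\ell=\lceil n^{1/6}\rceil$, and let $\mathcal E$ be the set of typical vectors with $M'-M<\ell$. For $1\le i\le n^{1/3}/\ell$, the gap on $L_{i\ell}\mathcal E$ lies in $[i\ell,(i+1)\ell)$. These images are therefore disjoint, and each has probability at least $\Pr(\mathcal E)/e$. Hence $\Pr(\mathcal E)=\mathcal O(n^{-1/6})$. ∎

Both statements in (6) survive taking mixtures. They therefore hold for an evaluation conditioned on a good $z$, where in case (S) we first condition on the noiseless strings. They also hold when $z$ is random.

Let $g(z)$ be the expected weight $u_{r_k}$ of a candidate whose mutation is $z$. By symmetry,

$$\mathrm E\,\xi=\lambda\,\mathrm E[z\,g(z)].\tag{7}$$

**Lemma 2.** *There is a smooth function $G$ with $\|G'\|_\infty=\mathcal O(n^{-1/2})$ and $\|G''\|_\infty=\mathcal O(n^{-1})$ such that*

$$\mathrm E\big[(g(z)-G(\mu(z)))^2\big]=o(1),\qquad \kappa_0:=-\sqrt n\,\mathrm E\,G'(\mu(z))\in[c,C].$$

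*Proof.* As in Ref. [17], we express ranks through quantiles. A candidate that each rival beats independently with probability $p$ has expected weight

$$\psi(p)=\sum_{k=1}^\lambda u_k\binom{\lambda-1}{k-1}p^{k-1}(1-p)^{\lambda-k}.$$

Our assumption on the weights gives $\psi''>0$ on $(0,1)$. Put

$$S_\pm(p)=\tfrac12\big[\psi(p/2)\pm\psi(1-p/2)\big].$$

Then $S_+'<0$ on $[0,1)$.

*Step 1: reduction to the smallest weight.* By (6), the following holds with probability $1-o(1)$. The $\lambda$ evaluations have distinct smallest weights, and each sum in (1) is $(-t)^M$ times a factor in $(\frac12,\frac32)$. Since $t\le1/4$, the sum with smaller $M$ then has larger magnitude. So a rival with minimum $\widetilde M$ beats a candidate with minimum $j$ exactly when either $\widetilde M<j$ and $\widetilde M$ is even, or $\widetilde M>j$ and $j$ is odd.

Let $F$ be the distribution function of $M$ for random $z$. By (6), uniformly in $j$, the event just described has probability $F(j)/2+o(1)$ for even $j$, and $1-F(j)/2+o(1)$ for odd $j$. The rivals are independent. Hence, up to $o(1)$ in $L^1$,

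$$g(z)=\mathrm E[S_+(F(M))\mid z]+\mathrm E[(-1)^MS_-(F(M))\mid z].$$

The second term is $\sum_j(-1)^jd_j$, with $d_j=\Pr(M=j\mid z)S_-(F(j))$. Its magnitude is at most $\sum_j|d_j-d_{j-1}|$. This is $o(1)$ for good $z$, by (6) and because $S_-\circ F$ has bounded variation.

*Step 2: Gaussian approximation.* Let $Z_N$ be the minimum of $N$ standard normal variables, and let $Z$ be another standard normal variable, all independent. For $0<p\le p'\le1$,

$$(1-p)^N-(1-p')^N\le N(1-p)^{N-1}(p'-p)\le (p'-p)/p.$$

Combine this with Fact 2 and with $N\Phi(-n^{1/7})=o(1)$. It follows that, given a good $z$, the distribution function of $M$ is uniformly within $o(1)$ of that of $\mu(z)+\sqrt{v(z)}\,Z_N$.

In probability, $\sqrt{v(z)}-\sqrt{\bar v}=\mathcal O(1)$ and $Z_N=\mathcal O(\sqrt{\log n})$. Replacing $v(z)$ by $\bar v$ thus moves this variable by $o(\sqrt n)$.

Let $F_0$ be the distribution function of $Y=\bar\mu+\tau Z+\sqrt{\bar v}\,Z_N$. It satisfies $|F_0'|\le1/\tau$ and $|F_0''|\le1/\tau^2$. Applying Fact 2 to $\mu(z)$ gives $\|F-F_0\|_\infty=o(1)$. Define

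$$G(x)=\mathrm E\,S_+\big(F_0(x+\sqrt{\bar v}\,Z_N)\big).$$

This function obeys the stated derivative bounds. The function $S_+\circ F_0$ is bounded, monotone and $\mathcal O(n^{-1/2})$-Lipschitz. The approximations above therefore give $g-G\circ\mu\to0$ in $L^1$. Both functions are bounded, so the same holds in $L^2$.

*Step 3: the slope.* The function $x\mapsto\sqrt n\,G'(\bar\mu+\tau x)$ is bounded and Lipschitz, uniformly in $n$. So Fact 2 lets us replace $\mu(z)$ by $\bar\mu+\tau Z$, which gives

$$\kappa_0=\sqrt n\int|S_+'(F_0(x))|\,F_0'(x)^2\,dx+o(1).$$

Let $I$ be the interval where $\frac14\le F_0\le\frac34$. There $|S_+'(F_0)|\ge c$, and $\int_IF_0'^2\ge1/(4|I|)$ by Cauchy–Schwarz. The Gaussian Poincaré inequality gives $\operatorname{Var}Z_N\le1$. Hence $\operatorname{Var}Y=\mathcal O(n)$, and $|I|=\mathcal O(\sqrt n)$ by Chebyshev's inequality. Thus $\kappa_0\ge c$. The upper bound follows from the bound on $G'$. ∎

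## B Proof of Proposition 1

We must show that the iterates converge to the target in case (P). We first compute the drift of each coordinate:

$$\mathrm E\,\xi_i=-k_i\,\frac{\sin\phi_i}{\sqrt n},\qquad k_i=k_i(\theta)\in[c_1,C_1],\tag{8}$$

with constants $c_1,C_1>0$. To this end we split $g=G\circ\mu+f$ in (7).

*The error term.* By (5), $f$ is a symmetric function of $\cos\alpha_1,\dots,\cos\alpha_n$. Let $\rho$ be the density of $\sigma z_i$ modulo $2\pi$, which is smooth, even and positive. Since $f$ is even in each $\alpha_j$, we may give $\alpha_j$ the density

$$\rho_j(\alpha)=\tfrac12[\rho(\alpha-\phi_j)+\rho(\alpha+\phi_j)].$$

Differentiating the Gaussian density with respect to its mean, with $f$ held fixed, gives

$$\mathrm E[z_if]=\mathrm E[f\,h(\alpha_i)],\qquad h(\alpha)=\sigma\,\frac{\rho'(\alpha+\phi_i)-\rho'(\alpha-\phi_i)}{2\rho_i(\alpha)}.$$

Here $\mathrm E\,h(\alpha_i)=0$. Also $\|h\|_\infty=\mathcal O(|\sin\phi_i|)$, because $2\phi_i$ lies within $\pi|\sin\phi_i|$ of $2\pi\mathbb Z$.

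We now borrow the clone decomposition of Ref. [18]. With $\beta=\min\rho/\max\rho$, we have $\rho_j\ge\beta\rho_i$ for all $j$. So each $\alpha_j$ with $j\ne i$ can be drawn from $\rho_i$ with probability $\beta$, and from a residual law otherwise. Let $J$ consist of $i$ and the indices drawn from $\rho_i$.

Given $J$ and the variables outside $J$, the function $f$ is symmetric in the independent, identically distributed variables $(\alpha_j)_{j\in J}$. Therefore

$$|\mathrm E[f\,h(\alpha_i)]|=\Big|\mathrm E\Big[\frac f{|J|}\sum_{j\in J}h(\alpha_j)\Big]\Big|\le\|f\|_{L^2}\,\|h\|_\infty\sqrt{\mathrm E|J|^{-1}}.$$

Since $|J|-1$ is binomial, $\mathrm E|J|^{-1}\le1/(\beta n)$. By Lemma 2, the error term is $o(1)\,|\sin\phi_i|/\sqrt n$.

*The main term.* We return to the original law of $\alpha$. Gaussian integration by parts gives

$$\mathrm E[z_iG(\mu)]=\tfrac12\sigma(1-2\varepsilon)\,\mathrm E[G'(\mu)\sin\alpha_i].$$

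Write $\mathrm E[G'(\mu)\mid\alpha_i]=-\kappa_0/\sqrt n+\chi(\alpha_i)$. The function $\chi$ is even. It is $\mathcal O(1/n)$, because $\alpha_i$ changes $\mu$ by at most $1$. Hence

$$\mathrm E[\chi(\alpha_i)\sin\alpha_i]=\tfrac12\int\chi(\alpha)\sin\alpha\,[\rho(\alpha-\phi_i)-\rho(\alpha+\phi_i)]\,d\alpha=\mathcal O(|\sin\phi_i|/n).$$

Since $\mathrm E\sin\alpha_i=e^{-\sigma^2/2}\sin\phi_i$, we obtain (8) with $k_i=\frac12\lambda\sigma(1-2\varepsilon)e^{-\sigma^2/2}\kappa_0+o(1)$.

*The noise.* Whatever the ranks are, $\xi_i$ equals one of $\lambda!$ fixed nonzero linear forms in $\lambda$ standard normal variables. Bounding $|\xi_i|$ by the smallest and largest of their absolute values gives $c_2\le \mathrm E\xi_i^2\le C_2$ with $c_2>0$. It also shows that each higher moment is bounded.

*Convergence.* The drift vanishes at $\phi_i=\pi$, so we use a Lyapunov function that also gains from the noise. Put

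$$r=\frac\eta{\sqrt n},\qquad B=\frac{2C_2}{c_1},\qquad\zeta=\frac{B\eta^2}r,$$

$$R(\phi)=1+\zeta+\cos\phi,\qquad \Lambda(\phi)=\frac{1-\cos\phi}{R(\phi)}=\frac{2+\zeta}{R(\phi)}-1.$$

For $\eta\le n^{-3/2}$, both $\zeta$ and $\eta/\sqrt\zeta$ are $o(1)$.

From $\sin^2\phi\le2R$ we get $|\Lambda'''|\le CR^{-5/2}$, and we see that $\sqrt R$ is $1$-Lipschitz. As $R\ge\zeta$, it follows that

$$|\Lambda'''(\phi+x)|\le CR(\phi)^{-5/2}\big(1+|x|/\sqrt\zeta\big)^5.$$

Write $\phi=\phi_i$, and let $\Delta\Lambda$ be the expected change of $\Lambda(\phi)$ in one step, given $\theta$. Taylor's theorem and (8) give

$$\Delta\Lambda=\frac{2+\zeta}{R^2}\Big[-k_ir\sin^2\phi+\eta^2\,\mathrm E\xi_i^2\Big(\frac{\cos\phi}2+\frac{\sin^2\phi}R\Big)\Big]+\mathcal O(\eta^3R^{-5/2}).$$

By the choice of $\zeta$, we have $\eta^2\mathrm E\xi_i^2/R\le c_1r/2$. The bracket is therefore at most

$$-\tfrac12c_1r\sin^2\phi+\tfrac12\eta^2\,\mathrm E\xi_i^2\cos\phi.$$

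There are two cases.

- Suppose $\cos\phi\le-\frac12$. Then $\sin^2\phi\ge R-\zeta$, so the bracket is at most $-\frac12c_1r(R-\zeta)-c_2r\zeta/(4B)\le-crR$. The remainder is $\mathcal O(\eta^3\zeta^{-3/2}/R)=o(r/R)$. Since $\Lambda\le2/R$, we get $\Delta\Lambda\le-cr\Lambda$.
- Suppose $\cos\phi>-\frac12$. Then $\frac12\le R\le3$ and $\sin^2\phi\ge\Lambda/4$. So $\Delta\Lambda\le-cr\Lambda+C\eta^2$.

We iterate these bounds, starting from $\Lambda\le2/\zeta$. Since $C_G\le\sum_i\sin^2(\phi_i/2)\le\frac32\sum_i\Lambda(\phi_i)$, we find

$$\mathrm E\,C_G(\theta_T)\le\frac{3n}\zeta\,e^{-crT}+C\eta n^{3/2}.$$

Take $\eta=c_0\delta n^{-3/2}$, so that $r=c_0\delta/n^2$ and $\zeta=Bc_0\delta/n$. The second term is at most $\delta/2$ if $c_0$ is small. The first is at most $\delta/2$ if $T\ge C_0n^2\delta^{-1}\log(n/\delta)$ with $C_0$ large. ∎

## C Proof of Proposition 2

*(i) Unmitigated estimates.* Fix the optimizer's randomness, and consider the run in which no recorded string is zero. Its evaluation points and output do not depend on $s$. At a fixed point, averaging over $s$ makes the recorded string uniform. So the true run departs from this one with probability at most $N_{\rm total}2^{-n}$. At the fixed output, $\mathrm E_s[1-C_G]=2^{-n}$.

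*(ii) Gradient descent.* By (1) and (5),

$$\mathrm E|1-\widehat C(\theta)|\le\prod_{j=1}^n\Big(\frac1{2-4\varepsilon}+\frac{1-2\varepsilon}2\cos\phi_j\Big).$$

While every parameter is within $1/n$ of its starting value, each factor exceeds its starting value by at most $1/(2n)$. The same holds at the parameter-shifted points. Averaging the resulting bound over the uniform start gives

$$\Big(\frac1{2-4\varepsilon}+\frac1{2n}\Big)^n\le e\,(5/6)^n.$$

The path, stopped on leaving this box, thus has expected $\ell^1$ length at most $e\,n\eta T(5/6)^n$. Markov's inequality gives the claim.

*(iii) Two-way comparisons.* Condition on the noiseless strings. The $2N$ recorded weights are then independent, and their characteristic functions satisfy

$$|\varphi_k(\omega)|\le e^{-n\varepsilon(1-\varepsilon)(1-\cos\omega)}.$$

Adding $1$ to all the weights multiplies $\widehat C_A-\widehat C_B$ by $-t$. Hence the sign of this difference is $(-1)^{w_1}$ times a function, bounded by $1$, of $d=(w_k-w_1)_{k\ge2}$. The vector $d$ takes at most $(2n+1)^{2N-1}$ values.

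For each value $d_0$, Fourier inversion gives

$$\big|\mathrm E[(-1)^{w_1}\mathbf 1_{d=d_0}]\big|\le\max\prod_{k=1}^{2N}|\varphi_k(\omega_k)|,$$

where the maximum is over $\omega\in[-\pi,\pi]^{2N}$ with $\sum_k\omega_k\equiv\pi\pmod{2\pi}$. For such $\omega$ we have $\sum_k|\omega_k|\ge\pi$, and so

$$\sum_k(1-\cos\omega_k)\ge\frac2{\pi^2}\sum_k\omega_k^2\ge\frac1N.$$

Summing over $d_0$ completes the proof. ∎

## D Proof of Proposition 3

We must identify the mean step in case (S). By (7), Lemma 2 and Bessel's inequality,

$$\big\|\mathrm E\xi-\lambda\,\mathrm E[z\,G(\mu)]\big\|\le\lambda\,\|g-G\circ\mu\|_{L^2}=o(1).$$

Integration by parts gives $\mathrm E[z_iG(\mu)]=\mathrm E[G'(\mu)\,\partial_i\mu]$. The derivative $\partial_i\mu$ is bounded and depends on $\mathcal O(1)$ coordinates of $z$. Setting those coordinates to zero in $\mu$ changes it by $\mathcal O(1)$ and makes it independent of $\partial_i\mu$. Hence $\operatorname{Cov}(G'(\mu),\partial_i\mu)=\mathcal O(1/n)$.

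There are $m=\mathcal O(n)$ such covariances, so they form a vector of norm $o(1)$. By (4), $\mathrm E\nabla\mu=\sigma(1-2\varepsilon)n\nabla\overline C_L$. This proves the first claim, with $\kappa=\lambda\sigma(1-2\varepsilon)\kappa_0$.

Each row of the Hessian of $\overline C_L$ has $\mathcal O(1)$ nonzero entries, each $\mathcal O(1/n)$, so its operator norm is $\mathcal O(1/n)$. Also $\mathrm E\|\xi\|^2=\mathcal O(n)$. As long as $n\|\nabla\overline C_L\|^2\ge\gamma$, we therefore have

$$\mathrm E\,\overline C_L(\theta+\eta\xi)-\overline C_L(\theta)\le-\tfrac12\eta\kappa\sqrt n\,\|\nabla\overline C_L\|^2+C\eta^2\le-\frac{c\gamma\eta}{\sqrt n}+C\eta^2.$$

For the stated $\eta$ this is at most $-c/n$. Since $0\le\overline C_L\le1$, optional stopping bounds the expected hitting time by $\mathcal O(n)$. ∎

## E Proofs of Proposition 4 and Corollary 1

We break ties by adding to each estimate an independent uniform variable, supported on an interval shorter than the gaps between possible values. The distribution functions become continuous, and their sup distances do not change. Let $\overline H=\mathrm E_\theta H_\theta$ and $D(\theta)=\|H_\theta-\overline H\|_\infty$. Then $\mathrm ED\le K\le2\,\mathrm ED$.

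*Part (i).* Drive the blind run with independent uniform variables $U_1,\dots,U_T$, and let $\theta_1,\dots,\theta_T$ be its evaluation points. Given all the $U_j$ and the internal randomness, each $\theta_j$ is uniform, because the starting point is. So $D_j=D(\theta_j)$ is independent of $(U_1,\dots,U_T)$ and has mean at most $K$.

Put $Y_j=H_{\theta_j}^{-1}(U_j)$. Then $|\overline H(Y_j)-U_j|\le D_j$. The $Y_j$ and the $U_j$ thus have the same ranking, unless $|U_j-U_k|\le2D_j$ for some ordered pair $j\ne k$. This has probability at most $4T^2K$.

Now generate the estimates of the true run from the same $U_j$, by the quantile transform. Outside the event above, the two runs coincide by induction.

*Part (ii).* We use an identity of the kind that underlies Lehmann's two-sample test [19]. Given the two points, the estimate at $\theta_A$ is lowest with probability $p_{AB}=\int(1-H_B)^2\,dH_A$. Integration by parts gives

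$$p_{AB}+p_{BA}=\tfrac23+\int(H_A-H_B)^2\,dH_A.$$

Let $\Delta=\|H_A-H_B\|_\infty$ be attained at $y_0$. Move away from $y_0$ in the direction in which $H_A$ approaches $H_B(y_0)$. By monotonicity,

$$|H_A(y)-H_B(y)|\ge\Delta-|H_A(y)-H_A(y_0)|.$$

So the integral is at least $\Delta^3/3$. Since $\theta_A$ and $\theta_B$ are exchangeable, Jensen's inequality gives $\mathrm E\,p_{AB}\ge\frac13+\frac16K^3$. ∎

*Corollary 1.* First let $N=1$. For each $y$, the value $H_\theta(y)$ is the expectation of a fixed operator $0\le\Pi_y\le\mathbb 1$ in the output state. The 2-design property gives $\operatorname{Var}_\theta H_\theta(y)\le2^{-n}/4$.

Let $Q=\lceil2^{n/3}\rceil$, and choose $y_j$ with $\overline H(y_j)=j/Q$ for $0<j<Q$. By monotonicity,

$$\mathrm ED\le\frac1Q+\mathrm E\max_j|H_\theta(y_j)-\overline H(y_j)|\le\frac1Q+\frac12\sqrt{(Q-1)2^{-n}}\le\frac32\,2^{-n/3}.$$

Hence $K\le3\cdot2^{-n/3}$. The sup distance between distribution functions is subadditive under convolution. Applied to the original outcomes, this shows that averaging $N$ shots multiplies $K$ by at most $N$. ∎
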